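# A ZONE THEOREM FOR ARBITRARY CONVEX CONES AND A STABLE CHOICE OF AN ELEMENT OF CLARKE GENERALIZED GRADIENT FOR A SMOOTH COMPOSITION OF MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a smooth composition of max-type functions on $\mathbf R^n$, $n\ge2$, whose $i$-th maximum has $k_i$ distinct active gradients at a point. An element of Clarke generalized gradient is obtained from any consistent member of a family of $\prod k_i$ systems, each made of $N=\sum(k_i-1)$ strict linear inequalities. We prove that, for $N\ge1$, the solution set of one of these systems contains an open circular cone of half-angle $\pi/(2N)$, whatever the dimension and the gradients. This is the best bound in terms of $N$, and we find all cases of equality. It follows from a theorem on arbitrary closed convex cones, which contains Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii, as the case of pairs of opposite half-spaces. A deterministic algorithm, in real arithmetic with elementary functions, reaches $(1-\varepsilon)\pi/(2N)$ in at most $N^2/\varepsilon^2$ updates. If the active indices are known, the system it selects stays consistent under relative errors below $\sin((1-\varepsilon)\pi/(2N))$ in the differences of gradients. For $N\ge2$, no selection rule can guarantee consistency at the error level $\sin(\pi/(2N))$.

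*Key words:* Nonsmooth optimization, Clarke generalized gradient, Max-type function, Convex cone, Zone theorem.

## 1. Introduction

Consider the function

$$f(x)=g\Big(x,\max_{j\in J_1}f_{1j}(x),\cdots,\max_{j\in J_m}f_{mj}(x)\Big),\qquad x\in\mathbf R^n,\tag{1.1}$$

in which the sets $J_i$ are finite and $g$, $f_{ij}$ are of class $C^1$. A bundle method applied to $f$ needs an element of the Clarke generalized gradient $\partial f(\overline x)$, see [6], at each trial point $\overline x$. When $g$ is not monotone in the maxima, an arbitrary choice of active pieces need not produce such an element. The pieces must be compatible with each other.

Gao and Xia [9] expressed this compatibility by linear inequalities. Let $J_i(\overline x)$ be the set of indices attaining the $i$-th maximum at $\overline x$, and put $a_{ij}=\nabla f_{ij}(\overline x)$. Let $\overline J_i\subset J_i(\overline x)$ contain one index for each distinct active gradient, and put

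$$k_i=\operatorname{card}\overline J_i,\qquad N=\sum_{i=1}^m(k_i-1).$$

To a choice of indices $j_i\in\overline J_i$ corresponds the system of $N$ inequalities

$$\overline{\mathrm L}_{j_1\cdots j_m}\qquad (a_{it}-a_{ij_i})^Ty<0,\quad t\in\overline J_i\setminus\{j_i\},\quad i=1,\cdots,m.$$

**Theorem 1.1.** [9; 8, Th. 1.3] *If $\overline{\mathrm L}_{j_1\cdots j_m}$ has a solution, then the gradient at $\overline x$ of $x\mapsto g(x,f_{1j_1}(x),\cdots,f_{mj_m}(x))$ belongs to $\partial f(\overline x)$.*

Gao [8] reduced the number of systems to be tested from a product of the $k_i$ to a sum. A consistent system can also be found by lexicographic rules [16, 18] or, with probability one, from a random direction [14]. All these methods may select a system whose solution cone is arbitrarily thin. A small error in the gradients can then destroy its consistency, and the computed vector can lie far from $\partial f(\overline x)$, as Example 2.1 shows. So we ask how wide a solution cone can always be found, and how to find it. Geometrically, we ask for the widest normal cone at a vertex of the Minkowski sum of the polytopes $\operatorname{co}\{a_{ij}\mid j\in\overline J_i\}$.

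Already when all $k_i=2$, the first question is a problem posed by Fejes Tóth [7] in 1973. A *zone* of width $2\alpha$ is the set of unit vectors within angular distance $\alpha$ of a hyperplane through the origin. Jiang and Polyanskii settled the problem as follows.

**Theorem 1.2.** [12] *If finitely many zones cover the unit sphere, then their total width is at least $\pi$.*

Proofs for equal widths by means of polynomials are given in [19, 20], and an extension to algebraic hypersurfaces in [10]. For general $k_i$, one can apply Theorem 1.2 to all the hyperplanes $(a_{it}-a_{ij})^\perp$. This gives a circular cone of half-angle $\pi/\sum k_i(k_i-1)$, with a denominator quadratic in the $k_i$. For a single maximum, a volume argument of Bezdek and Schneider [5] gives $\pi/k_1$. In Euclidean space, Bang's plank theorem [4] was extended to convex sets by Kadets [13], see also [1, 2]. The closest work on superimposed partitions is that of Balitskiy [3], who cuts a ball by congruent copies of a symmetric fan and obtains a bound depending on the shape of the fan.

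In this paper we prove a zone theorem for arbitrary closed convex cones (Theorem 2.1). Its main consequence is the following (Theorem 2.2). Suppose that $\mathbf R^n$, $n\ge2$, is covered $m$ times, the $i$-th time by $k_i$ closed convex cones, and that the positive angles $\alpha_i$ satisfy

$$\sum_{i=1}^m(k_i-1)\alpha_i\le\frac\pi2.\tag{1.2}$$

Then there is one direction which lies, for every $i$, at angular depth at least $\alpha_i$ in a cone of the $i$-th covering. The cones may overlap, and they need not be polyhedral. Theorem 1.2 is the case of pairs of opposite half-spaces, and it is not used in the proof.

For (1.1) with $N\ge1$ we obtain the half-angle $\pi/(2N)$, which is optimal for every $N$ (Theorem 2.3). We then give an algorithm which attains it up to a factor $1-\varepsilon$ without solving any linear program (Theorem 2.4). The optimality refers to the number $N$ of inequalities. We do not determine the best constant for each prescribed list $k_1,\cdots,k_m$.

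Two earlier ideas enter the proofs. Choosing one normal for each convex set, and exchanging normals in an extremal choice, goes back to [4, 13]. The second idea is that a mean on a manifold [15] keeps away from the cut loci of its data points [11, 17].

## 2. Main Theorems and an Algorithm

Throughout, $n\ge2$. We write $S$ for the unit sphere of $\mathbf R^n$, $d$ for the angular distance, and $B(y,r)$ for the closed cap of radius $r$ about $y\in S$. For $v\perp y$ put

$$\exp_yv=\cos\|v\|\;y+\sin\|v\|\;\frac v{\|v\|},\qquad \exp_y0=y.$$

Every $u\in S$ equals $\exp_y(d(y,u)e)$ for some unit vector $e\perp y$. We say that $e$ *points to* $u$, and call $d(y,u)e$ a *logarithm* of $u$ at $y$. The function

$$s_u(y)=\arcsin(u^Ty)=\frac\pi2-d(y,u)$$

is 1-Lipschitz on $S$. We begin with a standard comparison inequality.

**Lemma 2.1.** *If $v,\xi\perp y$, then $d(\exp_yv,\exp_y\xi)\le\|v-\xi\|$. The inequality is strict if $v$ and $\xi$ are linearly independent.*

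*Proof.* At a point of norm $\rho>0$, the derivative of $\exp_y$ preserves the length of radial vectors, multiplies the length of vectors orthogonal to them by $|\sin\rho|/\rho<1$, and keeps the two kinds orthogonal. Hence the image of the segment $[v,\xi]$ has length at most $\|v-\xi\|$. If $v$ and $\xi$ are independent, the segment is nowhere radial, and its image is strictly shorter. □

**Theorem 2.1.** *Let $C_1,\cdots,C_p$ be closed convex cones in $\mathbf R^n$, let $r_1,\cdots,r_p>0$, and let $0<R\le\pi/2$. Suppose that*

$$\sum_{q:\;y\notin C_q}r_q<R\qquad\text{for every }y\in S.\tag{2.1}$$

*Then there is a point $y\in S$ such that, for every $q$,*

$$y\notin C_q\quad\text{or}\quad B(y,r_q)\subset C_q.\tag{2.2}$$

*If $R<\pi/2$, such a point exists within distance $\pi R/(\pi-2R)$ of any given $z\in S$.*

*Proof.* Cones equal to $\mathbf R^n$ may be discarded. Then (2.1) gives $r_q<\pi/2$, and the set

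$$U_q=\{u\in S\mid u^Tx\le0\ \text{ for all }x\in C_q\}$$

is nonempty and compact. Put $h_q(y)=\max_{u\in U_q}s_u(y)$. By separation, $y\in C_q$ if and only if $h_q(y)\le0$. Since $h_q$ is 1-Lipschitz, $h_q(y)\le-r_q$ implies $B(y,r_q)\subset C_q$. So it suffices for (2.2) that no $h_q(y)$ lies in $(-r_q,0]$.

For $0<\eta<\pi/2$ let $\kappa_q=(r_q+\eta)/(\pi/2-\eta)$. Only finitely many index sets occur in (2.1), so we can fix $\eta$ so small that

$$\sum_{q:\;y\notin C_q}\kappa_q<\frac{2R}\pi\qquad\text{for every }y\in S.\tag{2.3}$$

Define on $[-\pi/2,\pi/2]$

$$G_q(s)=\begin{cases}0,&s\le-r_q,\\ \frac12(s+r_q)^2,&-r_q\le s\le\eta,\\ c_q-\frac12\kappa_q(\pi/2-s)^2,&s\ge\eta,\end{cases}$$

where $c_q$ makes $G_q$ continuous. By the choice of $\kappa_q$, the function $G_q$ is $C^1$ and nondecreasing. Its difference with the third expression is convex and vanishes on $[\eta,\pi/2]$. Hence

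$$G_q(s)\ge c_q-\tfrac12\kappa_q(\pi/2-s)^2\qquad\text{for all }s\in[-\pi/2,\pi/2].\tag{2.4}$$

Take $z\in S$, put $\lambda=1-2R/\pi\ge0$, and let $y$ maximize over $S$ the continuous function

$$F(x)=\sum_{q=1}^pG_q(h_q(x))-\frac\lambda2\,d(x,z)^2.$$

Choose $u_q\in U_q$ with $s_{u_q}(y)=h_q(y)$. For a unit vector $e\perp y$, put $\gamma(\theta)=\exp_y(\theta e)$ and $\varphi_q(\theta)=s_{u_q}(\gamma(\theta))$. Then $G_q(h_q(\gamma(\theta)))\ge G_q(\varphi_q(\theta))$, with equality at $\theta=0$. We now bound each term of $F(\gamma(\theta))$ from below, near $\theta=0$, by a smooth function which agrees with it at $0$.

(i) If $h_q(y)\le-r_q$, we use the function $0$.

(ii) If $-r_q<h_q(y)<\eta$, we use $\frac12(\varphi_q+r_q)^2$. Here $\varphi_q$ is smooth near $0$, and $|\varphi_q'|\le1$. From $(\sin\varphi_q)''=-\sin\varphi_q$ we get $\varphi_q''=-(1-\varphi_q'^2)\tan\varphi_q$. So the second derivative of the lower bound is

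$$\varphi_q'^2-(\varphi_q+r_q)(1-\varphi_q'^2)\tan\varphi_q.$$

If $h_q(y)\le0$, its value at $0$ is at least $\varphi_q'(0)^2$. If $h_q(y)>0$, its value at $0$ is at least $-(r_q+\eta)\tan\eta\ge-\kappa_q$, because $\tan\eta=\cot(\pi/2-\eta)\le1/(\pi/2-\eta)$. The first derivative at $0$ has absolute value at most $r_q+\eta$.

(iii) If $h_q(y)\ge\eta$, let $\xi_q$ be the logarithm of $u_q$ at $y$. By (2.4) and Lemma 2.1, we may use $c_q-\frac12\kappa_q\|\theta e-\xi_q\|^2$. Its second derivative is $-\kappa_q$. Its first derivative at $0$ has absolute value at most $\kappa_q(\pi/2-\eta)=r_q+\eta$.

(iv) For the last term we use $-\frac\lambda2\|\theta e-\zeta\|^2$, where $\zeta$ is a logarithm of $z$ at $y$. This is a lower bound by Lemma 2.1.

The sum $\Phi$ of these functions has a local maximum at $0$. Thus $\Phi'(0)=0$ and $\Phi''(0)\le0$ for every $e$.

Suppose that $-r_l<h_l(y)\le0$ for some $l$. Let $e$ point to $u_l$, so that $\varphi_l'(0)=1$. The cone $C_l$ contributes at least $1$ to $\Phi''(0)$, and every other cone containing $y$ contributes at least $0$. By (2.3),

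$$\Phi''(0)\ge1-\lambda-\sum_{q:\;y\notin C_q}\kappa_q>0.$$

This contradiction proves (2.2).

Finally let $R<\pi/2$ and $y\ne z$, and take $e=\zeta/\|\zeta\|$. All cones containing $y$ are now known to fall under (i). Hence $\Phi'(0)=0$ and (2.3) give

$$\lambda\,d(y,z)\le\sum_{q:\;y\notin C_q}(r_q+\eta)=\Big(\frac\pi2-\eta\Big)\sum_{q:\;y\notin C_q}\kappa_q<R.$$

Since $R/\lambda=\pi R/(\pi-2R)$, the proof is complete. □

**Theorem 2.2.** *For each $i=1,\cdots,m$, let $C_{i1},\cdots,C_{ik_i}$ be closed convex cones covering $\mathbf R^n$, and suppose that $N=\sum(k_i-1)\ge1$.*

(a) *If positive numbers $\alpha_i$ satisfy (1.2), then there are $y\in S$ and indices $j_i$ such that $B(y,\alpha_i)\subset C_{ij_i}$ for all $i$.*

(b) *For every $z\in S$ and $0<\rho\le\pi/2$, there are indices $j_i$ such that $B(z,\rho)\cap C_{1j_1}\cap\cdots\cap C_{mj_m}$ contains a cap of radius*

$$\alpha=\frac{\rho}{(N+1)(1+2\rho/\pi)}.$$

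*Proof.* (a) Let $0<\mu<1$, and assign the radius $\mu\alpha_i$ to each $C_{ij}$. A point lies outside at most $k_i-1$ cones of the $i$-th covering, so (2.1) holds with $R=\pi/2$. The point $y$ given by Theorem 2.1 belongs to some $C_{ij_i}$ for each $i$. Therefore $B(y,\mu\alpha_i)\subset C_{ij_i}$. Let $\mu\to1$ along a sequence on which the indices are constant and $y$ converges. Since the cones are closed, (a) follows.

(b) Put $H(R)=\pi R/(\pi-2R)$. Then $H'\ge1$ on $[0,\pi/2)$, and $H((N+1)\alpha)=\rho$. Repeat the argument with all radii equal to $\mu\alpha$ and with $R=N\alpha$. We obtain $B(y,\alpha)\subset\bigcap_iC_{ij_i}$ and $d(y,z)\le H(N\alpha)\le\rho-\alpha$. □

If zones of widths $2\alpha_i$ have total width less than $\pi$, we can enlarge the $\alpha_i$ slightly and apply (a) to the half-spaces bounded by their central hyperplanes. This yields an uncovered point, and so proves Theorem 1.2. Part (b) is a quantitative form of [8, Th. 2.1] which treats all $m$ maxima at once.

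We return to (1.1). A maximum with $k_i=1$ involves no choice and no inequality. We leave such maxima out of the notation, and assume from now on that $m\ge1$ and all $k_i\ge2$. For distinct $j,t\in\overline J_i$ put

$$u_{ijt}=\frac{a_{it}-a_{ij}}{\|a_{it}-a_{ij}\|},\qquad\sigma_{ij}(y)=\max_{t\ne j}s_{u_{ijt}}(y).$$

**Definition 2.1.** *The margin of $\overline{\mathrm L}_{j_1\cdots j_m}$ is $\max_{y\in S}\min_i(-\sigma_{ij_i}(y))$. The largest margin among all these systems is denoted by $\alpha^*$.*

A system is consistent exactly when its margin is positive. The margin is then the largest half-angle of an open circular cone of solutions.

Call $j\in\overline J_i$ a *leader* at $y$ if it maximizes $a_{ij}^Ty$ over $\overline J_i$. A unique leader has $\sigma_{ij}(y)<0$, tied leaders have $\sigma_{ij}(y)=0$, and all other indices have $\sigma_{ij}(y)>0$. For leaders $j_1,\cdots,j_m$ at $y$, put

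$$\delta(y)=\min_i(-\sigma_{ij_i}(y))\ge0.$$

This number does not depend on how ties are broken, and $\alpha^*=\max_{y\in S}\delta(y)$. With the leaders fixed, call a pair $(i,t)$, $t\ne j_i$, *critical* at $y$ if $s_{u_{ij_it}}(y)=-\delta(y)$. Its *direction* is a unit vector $e\perp y$ pointing to $u_{ij_it}$.

**Lemma 2.2.** *If $(i,t)$ is critical at $y$, then $u_{itj_i}=-u_{ij_it}$ is a nearest point to $y$ among the vectors $u_{itl}$, $l\ne t$.*

*Proof.* Write $\delta=\delta(y)$ and $u=u_{ij_it}$. Let $e$ be the direction of the pair, and let $x=\exp_y(\delta e)$. The functions $\sigma_{ij}$ are 1-Lipschitz, so $\sigma_{ij_i}(x)\le0$, and $j_i$ is a leader at $x$. Since $u^Tx=0$, the index $t$ is also a leader at $x$. Hence $\sigma_{it}(x)\le0$, and so $\sigma_{it}(y)\le\delta=s_{-u}(y)$. This is the assertion. □

A *configuration* consists of one omitted index $l_i\in\overline J_i$ for each $i$, together with one vector $w_{ij}\in\{u_{ijt}\mid t\ne j\}$ for each $j\ne l_i$. Thus it has $N$ vectors. Define the continuous function

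$$E(y)=\min\sum_{i=1}^m\sum_{j\ne l_i}d(y,w_{ij})^2,$$

the minimum being taken over all configurations. The least possible value of $d(y,w_{ij})$ is $\pi/2-\sigma_{ij}(y)$, and for fixed $i$ this value is largest precisely at the leaders. So a configuration is optimal at $y$ if and only if each omitted index is a leader and each $w_{ij}$ is a nearest admissible vector. In particular,

$$0\le E(y)\le N\pi^2/4.\tag{2.5}$$

Given leaders $j_i$ at $y$, we use an optimal configuration which omits them and has $w_{it}=-u_{ij_it}$ for every critical pair $(i,t)$. Lemma 2.2 allows this. Let $\xi_{ij}$ be the logarithm of $w_{ij}$ at $y$, and put

$$b=\sum_{i=1}^m\sum_{j\ne j_i}\xi_{ij}.\tag{2.6}$$

**Lemma 2.3.** *If $e$ is the direction of a critical pair at $y$, then*

$$E\Big(\exp_y\frac bN\Big)\le E(y)-\frac{\|b\|^2}N,\tag{2.7}$$

$$E\Big(\exp_y\frac{b+\pi e}N\Big)\le E(y)+2\pi\delta(y)-\frac{\|b+\pi e\|^2}N.\tag{2.8}$$

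*Proof.* Let the vectors of any configuration have logarithms $\xi_1,\cdots,\xi_N$ at $y$, and let $v$ be their arithmetic mean. By Lemma 2.1,

$$E(\exp_yv)\le\sum_\nu d(\exp_yv,\exp_y\xi_\nu)^2\le\sum_\nu\|v-\xi_\nu\|^2=\sum_\nu\|\xi_\nu\|^2-N\|v\|^2.\tag{2.9}$$

For the optimal configuration chosen above, this is (2.7).

Now let $(i,t)$ be the critical pair, $u=u_{ij_it}$ and $\delta=\delta(y)$. Since $u=\exp_y((\pi/2+\delta)e)$, we have

$$\xi_{it}=-(\pi/2-\delta)e.\tag{2.10}$$

Form the *exchanged configuration*: omit $t$ instead of $j_i$, set $w_{ij_i}=u$, and keep all the other vectors. This replaces the logarithm (2.10) by $(\pi/2+\delta)e$. The sum of the logarithms increases by $\pi e$, and the sum of their squared norms increases by $2\pi\delta$. So (2.9) gives (2.8). □

**Theorem 2.3.** *One always has*

$$\alpha^*\ge\frac\pi{2N}.$$

*Equality holds if and only if all $k_i=2$ and the $N$ lines spanned by the differences $a_{it}-a_{ij}$, $t\ne j$, lie in one plane and divide it into $2N$ equal angles.*

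*Proof.* The inequality is Theorem 2.2(a), applied with $\alpha_i=\pi/(2N)$ to the cones on which the indices are leaders. Lemma 2.3 gives a more precise fact. At every minimizer $y$ of $E$, (2.7) forces $b=0$, and then (2.8) forces $\delta(y)\ge\pi/(2N)$.

For $N=1$ we have $\alpha^*=\pi/2$, and the condition on the lines holds. Let $N\ge2$.

Suppose that the condition holds. Every consistent system then contains two inequalities whose unit normals $u,u'$ satisfy $d(u,u')=\pi-\pi/N$. If $y$ realizes its margin $\alpha$, both normals lie within $\pi/2-\alpha$ of $-y$. Hence $\pi-\pi/N\le\pi-2\alpha$, and $\alpha\le\pi/(2N)$.

Conversely, suppose that $\alpha^*=\pi/(2N)$. Let $y$ be any minimizer of $E$. Then $\delta(y)=\alpha^*>0$, so the leaders at $y$ are unique. Take any critical pair $(i,t)$, with direction $e$, and put $y'=\exp_y(\pi e/N)$. By (2.8), $y'$ also minimizes $E$, and equality holds throughout (2.9) for the exchanged configuration. We draw two conclusions.

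First, by Lemma 2.1, all logarithms of that configuration are multiples of $e$. Apply (2.10) to any other critical pair at $y$. As $\alpha^*<\pi/2$, its direction must be $e$ or $-e$. If $-e$ did not occur, a small move of $y$ along $-e$ would raise $\delta$ above $\alpha^*$. So at every minimizer of $E$, the critical directions are exactly two opposite vectors.

Second, the exchanged configuration is optimal at $y'$. Thus $t$ has replaced $j_i$ as leader, and the other leaders are unchanged. Moreover $s_{u_{itj_i}}(y')=-\alpha^*$. So $(i,j_i)$ is critical at $y'$, and its direction points back along the great circle through $y$ and $y'$. By the first conclusion, some critical direction at $y'$ points forward along this circle.

We can therefore continue around the circle in $2N$ steps of length $\pi/N$, and exactly one leader changes at each step. The points of the circle at which a given index is the unique leader form an arc, since they are described by strict homogeneous linear inequalities. So the $i$-th leader changes at most $k_i$ times, and

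$$2N\le\sum_{i=1}^mk_i=N+m\le2N.$$

Hence $m=N$ and all $k_i=2$. The normal $u_{ij_it}$ used in a step lies in the plane of the circle and is orthogonal to the midpoint of that step. These normals span $N$ equally spaced lines, which must be the lines of the $N$ maxima. □

Lemma 2.3 also leads to an algorithm.

**Algorithm 2.1.**

**Step 0** Choose $0<\varepsilon<1$ and any $y\in S$.

**Step 1** Find the active gradients at $\overline x$, the sets $\overline J_i$, the number $N$ and the norms $\|a_{it}-a_{ij}\|$.

**Step 2** Find leaders $j_1,\cdots,j_m$ at $y$, and compute $\delta(y)$. If $\delta(y)\ge(1-\varepsilon)\pi/(2N)$, go to Step 5.

**Step 3** Compute $b$ from (2.6), and the direction $e$ of one critical pair.

**Step 4** Set $v=b/N$ if $\|b\|\ge\varepsilon\pi/2$, and $v=(b+\pi e)/N$ otherwise. Replace $y$ by $\exp_yv$ and go to Step 2.

**Step 5** Return $y$, the indices $j_i$, and the gradient at $\overline x$ of $x\mapsto g(x,f_{1j_1}(x),\cdots,f_{mj_m}(x))$.

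In the next theorem, an operation is an exact real arithmetic operation, a comparison, a square root, or an evaluation of a trigonometric function or its inverse.

**Theorem 2.4.** (a) *Algorithm 2.1 executes Step 4 at most $N^2/\varepsilon^2$ times. The selected system has margin at least $(1-\varepsilon)\pi/(2N)$, and the returned gradient belongs to $\partial f(\overline x)$. The norms in Step 1 cost $O(n\sum k_i^2)$ operations, and each pass through Steps 2–4 costs $O(nN+\sum k_i^2)$ operations.*

(b) *Suppose that the sets $J_i(\overline x)$ are known, but the indices are selected using vectors $\tilde a_{ij}$ which only satisfy*

$$\|(a_{it}-a_{ij})-(\tilde a_{it}-\tilde a_{ij})\|\le\tau\|\tilde a_{it}-\tilde a_{ij}\|,\qquad j,t\in J_i(\overline x).\tag{2.11}$$

*If $\tau<\sin((1-\varepsilon)\pi/(2N))$, then the returned $y$ solves the selected system formed with the true gradients. Hence Theorem 1.1 applies to the selected indices.*

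(c) *For every $N\ge2$ there are data $\tilde a_{ij}$ with the following property. For each choice of indices, some true gradients satisfying (2.11) with $\tau=\sin(\pi/(2N))$ make the chosen system inconsistent.*

*Proof.* (a) Whenever Step 4 is reached, $2\pi N\delta(y)<(1-\varepsilon)\pi^2$. If $\|b\|\ge\varepsilon\pi/2$, then $E$ decreases by at least $\varepsilon^2\pi^2/(4N)$, by (2.7). Otherwise $\|b+\pi e\|\ge\pi(1-\varepsilon/2)$, and by (2.8) the decrease is at least

$$\frac{\pi^2}N\Big(\big(1-\tfrac\varepsilon2\big)^2-(1-\varepsilon)\Big)=\frac{\varepsilon^2\pi^2}{4N}.$$

By (2.5), there are at most $N^2/\varepsilon^2$ such steps. The stopping test gives the margin, and Theorem 1.1 gives membership in $\partial f(\overline x)$.

Each norm costs $O(n)$ operations. One pass computes the $\sum k_i\le2N$ products $a_{ij}^Ty$. From these it finds all the numbers $u_{ijt}^Ty$, and so the leaders, the critical pairs and the nearest vectors, in $O(\sum k_i^2)$ operations. The logarithms and the update take $O(nN)$ more.

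(b) Since $\tau<1$, (2.11) shows that $a_{it}=a_{ij}$ if and only if $\tilde a_{it}=\tilde a_{ij}$. So the sets $\overline J_i$ and the number $N$ are correct. At termination, for $t\in\overline J_i\setminus\{j_i\}$,

$$(a_{it}-a_{ij_i})^Ty\le\Big(\tau-\sin\frac{(1-\varepsilon)\pi}{2N}\Big)\|\tilde a_{it}-\tilde a_{ij_i}\|<0.$$

(c) Take $m=N$ and $\tilde a_{i1}=0$, and let the $\tilde a_{i2}$ be unit vectors on $N$ equally spaced lines of a plane. If the chosen system is inconsistent for these data, take $a_{ij}=\tilde a_{ij}$. Otherwise it contains two inequalities, belonging to different maxima, with normals

$$-\sin\frac\pi{2N}\;y\pm\cos\frac\pi{2N}\;e$$

for some orthonormal $y,e$. Alter the two corresponding vectors $\tilde a_{i2}$ so as to delete the components along $y$. This respects (2.11). The two normals become opposite, and the system becomes inconsistent. □

**Remark.** The equality case of Theorem 2.3 shows that $\pi/2$ cannot be increased in Theorem 2.1 or in (1.2). For fixed $k_i$, Theorem 2.2(b) is asymptotically exact as $\rho\to0$. Indeed, for $n=2$ and $\rho<\pi/2$, the $i$-th maximum can have kinks at any $k_i-1$ prescribed points of the arc $B(z,\rho)$. So this arc can be cut into $N+1$ equal arcs of radius $\rho/(N+1)$.

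If some $k_i\ge3$, the inequality of Theorem 2.3 is strict. For $m$ regular $k$-gons in the plane, rotated by successive multiples of $2\pi/(mk)$, one has $\alpha^*=\pi/(mk)$, which is less than twice our bound. We do not know whether $\alpha^*\ge\pi/\sum k_i$ always holds. It holds when all $k_i=2$, and by [5] when $m=1$.

**Example 2.1.** Let $0<\beta<\pi/8$, $\overline x=0\in\mathbf R^2$, and

$$f(x)=|x_2\cos\beta+x_1\sin\beta|-|x_2\cos\beta-x_1\sin\beta|.$$

Here $N=2$, and

$$a_{11}=-a_{12}=(\sin\beta,\cos\beta)^T,\qquad a_{21}=-a_{22}=(-\sin\beta,\cos\beta)^T.$$

The solutions of $\overline{\mathrm L}_{12}$ form a sector of half-angle $\beta$ about $(1,0)^T$. The algorithm of [8] may select this system, and the lexicographic rule in the standard basis does select it. The resulting vector is $(0,2\cos\beta)^T$. If $\beta$ is merely an error in the data and its true value is $0$, then the true function is zero and its generalized gradient is $\{0\}$. The computed vector is then wrong by almost $2$, however small $\beta$ is.

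Now run Algorithm 2.1 with $\varepsilon=1/2$, starting from the same direction $y=(1,0)^T$. The leaders are $j_1=1$ and $j_2=2$, and $\delta(y)=\beta<\pi/8$. The two logarithms are $\pm(\pi/2-\beta)(0,1)^T$, so $b=0$. The critical pair $(2,1)$ has direction $e=(0,1)^T$. Step 4 gives $v=\pi e/2$ and moves $y$ to $(0,1)^T$, where $\delta(y)=\pi/2-\beta$. The algorithm stops with the system $\overline{\mathrm L}_{11}$ and returns

$$(2\sin\beta,0)^T\in\partial f(0).$$

This vector tends to the correct value $0$ as $\beta\to0$.

## References

[1] A. Akopyan, R. Karasev, Kadets-type theorems for partitions of a convex body, *Discrete Comput. Geom.*, **48** (2012), 766-776.

[2] G. Ambrus, A generalization of Bang's lemma, arXiv:2201.08823, 2022.

[3] A. Balitskiy, A multi-plank generalization of the Bang and Kadets inequalities, *Israel J. Math.*, **245** (2021), 209-230.

[4] T. Bang, A solution of the "plank problem", *Proc. Amer. Math. Soc.*, **2** (1951), 990-993.

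[5] K. Bezdek, R. Schneider, Covering large balls with convex sets in spherical space, *Beiträge Algebra Geom.*, **51** (2010), 229-235.

[6] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] L. Fejes Tóth, Exploring a planet, *Amer. Math. Monthly*, **80** (1973), 1043-1044.

[8] Y. Gao, A modified algorithm of finding an element of Clarke generalized gradient for a smooth composition of max-type functions, *J. Comput. Math.*, **18** (2000), 513-520.

[9] Y. Gao, Z.Q. Xia, Finding a Clarke subgradient for smooth compositions of max-type functions, *Archives of Control Sciences*, **3** (1994), 181-191.

[10] A. Glazyrin, R. Karasev, A. Polyanskii, Covering by planks and avoiding zeros of polynomial mappings, *Int. Math. Res. Not.*, (2023), 11684-11700.

[11] T. Hotz, S. Huckemann, Intrinsic means on the circle: uniqueness, locus and asymptotics, *Ann. Inst. Statist. Math.*, **67** (2015), 177-193.

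[12] Z. Jiang, A. Polyanskii, Proof of László Fejes Tóth's zone conjecture, *Geom. Funct. Anal.*, **27** (2017), 1367-1377.

[13] V. Kadets, Coverings by convex bodies and inscribed balls, *Proc. Amer. Math. Soc.*, **133** (2005), 1491-1495.

[14] S. Kakade, J.D. Lee, Provably correct automatic subdifferentiation for qualified programs, arXiv:1809.08530, 2018.

[15] H. Karcher, Riemannian center of mass and mollifier smoothing, *Comm. Pure Appl. Math.*, **30** (1977), 509-541.

[16] K.A. Khan, P.I. Barton, Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function, *ACM Trans. Math. Software*, **39** (2013), Article 23.

[17] H. Le, D. Barden, On the measure of the cut locus of a Fréchet mean, *Bull. London Math. Soc.*, **46** (2014), 698-708.

[18] Yu. Nesterov, Lexicographic differentiation of nonsmooth functions, *Math. Program.*, **104** (2005), 669-700.

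[19] O. Ortega-Moreno, An optimal plank theorem, *Proc. Amer. Math. Soc.*, **149** (2021), 1225-1237.

[20] Y. Zhao, Exploring a planet, revisited, arXiv:2110.04376, 2021.
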